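# Hedging Weak Latent Factors in High-dimensional Distributionally Robust Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio that is robust to large shifts in the factor distribution must be almost factor neutral. We determine how closely neutrality can be approached when the loadings are latent and the number of assets $p$ and the sample size $T$ satisfy $p/T\to c$. Returns are Gaussian, and the idiosyncratic covariance is known or accurately estimated. Factors may have any strength, including strengths below the threshold $\sqrt c$ at which principal components fail. Finitely many factors can all be hedged at the optimal rate $T^{-1/2}$. We give the smallest variance of such a hedge in closed form and attain it with a data-driven portfolio. Its variance stays of order $1/p$ even if a weak factor later becomes pervasive, whereas principal-component and shrinkage portfolios then have variance of order one. With $K$ factors of strength at least $a<\sqrt c$, where $\log T\ll K\ll T$, the minimax squared exposure is $(K/T)^{\gamma+o(1)}$ with $\gamma=\frac4\pi\arctan\sqrt{a/\sqrt c}$. The lower bounds cover all portfolio rules.

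## 1 Introduction

The minimum variance portfolio (MVP) of Markowitz (1952) solves
$$\min_w\ w^\top \mathrm{Var}(r_t)\,w\qquad\text{s.t.}\quad w^\top\mathbf 1_p=1,$$
where $r_t$ collects the returns of $p$ assets. The law of $r_t$ is unknown and can change. Blanchet, Chen and Zhou (2022) therefore minimize the largest variance over a Wasserstein ball of size $\delta$.

Wu, Yang, Shang and Zhu (2024; hereafter WYSZ) carry this approach to high dimensions. They write $r_t=BF_t+e_t$ and place the ball on the law of the factors alone, on the grounds that crises act mainly through common factors. They estimate $B$ by principal components and prove that their tuning parameters are consistent when all factors are pervasive. Their $\delta$ is of order $1/T$, which measures sampling error.

This leaves open the question behind their model: how large a change in the factors can a portfolio learned from data withstand? The adversary magnifies the true exposure $B^\top w$, while the investor controls only an estimate of it. The hardest case is a factor that is weak in the sample and strong afterwards. Loadings of bounded strength cannot be estimated consistently. Below the strength $\sqrt c$, the leading principal components are asymptotically orthogonal to them (Baik, Ben Arous and Péché, 2005; Paul, 2007; Onatski, 2012).

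We show that such factors can still be hedged, and we find the cost. First, for finitely many factors we construct a portfolio with exposure $O_p(T^{-1/2})$ whose variance converges to an explicit constant $\Pi$. Neither the rate nor the constant can be improved. Hence $\Pi$ is the optimal worst-case variance throughout the range $1\ll\delta\ll T$. Second, no positive definite shrinkage of the sample eigenvalues hedges even one factor of bounded strength. Third, when the number of factors grows, we find the minimax exponent of the worst-case variance for every $\delta\to\infty$.

Several lines of work are related. Lettau and Pelger (2020) use mean returns to detect weak factors. Goldberg, Papanicolaou and Shkolnik (2022) use the vector of ones to correct the leading eigenvector for a pervasive factor. Chang et al. (2026) study the MVP under diverging strengths. Ledoit and Wolf (2017) and Kelly et al. (2023) optimize spectral shrinkage for portfolios.

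The closest work is Lecoiu, Mukherjee and Sur (2026), who show that a rational filter is the best spectral filter for regression with a spiked covariance; see also Lu, Goodhill and Hu (2026). Those results concern limiting risk within the class of filters. Our problem requires exposures that vanish at a polynomial rate, and lower bounds against arbitrary rules. J. Lu (2026) finds a minimax exponent depending on $p/T$ in a different problem, the estimation of a linear functional in regression. Our estimation of strengths uses the idea of recovering moments of a spectral measure, as in Kong and Valiant (2018) and Hong, Li and Pan (2026).

Section 2 sets up the problem and the filters. Section 3 constructs the portfolios, Section 4 states the guarantees, and Section 5 concludes. Proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $C$ for a constant that may change between lines. "With high probability" means with probability tending to one. A *rule* is any measurable, possibly randomized, map from the data to portfolios satisfying the budget constraint.

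## 2 Methodology

### 2.1 MVP with Factor Uncertainty

Let $r_t=BF_t+e_t$ for $t\le T$, where $B$ is $p\times K$, $\mathrm EF_t=\mu_f$, $\mathrm{Var}(F_t)=I_K$ and $\mathrm{Var}(e_t)=\Sigma_e$. Let the factor law range over all laws within squared 2-Wasserstein distance $\delta$ of the true one.

By the triangle inequality, the standard deviation of $w^\top BF_t$ is then at most $(1+\sqrt\delta)\|B^\top w\|$. Dilating the factors in the direction $B^\top w$ gives equality. The worst-case variance is therefore $(1+\sqrt\delta)^2\|B^\top w\|^2+w^\top\Sigma_ew$. This is the population version of the objective in Theorem 1 of WYSZ.

For the analysis, replace $r_t$, $B$ and $w$ by $\Sigma_e^{-1/2}r_t$, $\Sigma_e^{-1/2}B$ and $\|\Sigma_e^{-1/2}\mathbf 1_p\|\Sigma_e^{1/2}w$. Let $v$ be the unit vector along $\Sigma_e^{-1/2}\mathbf 1_p$. The return covariance becomes $\Sigma=I+BB^\top$, and the problem becomes
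$$\min_{w^\top v=1}\mathcal V_\delta(w),\qquad \mathcal V_\delta(w)=\|w\|^2+(1+\sqrt\delta)^2\|B^\top w\|^2.\tag{2.1}$$
Variance is now measured in units of $(\mathbf 1_p^\top\Sigma_e^{-1}\mathbf 1_p)^{-1}$, which is of order $1/p$ when the eigenvalues of $\Sigma_e$ are of order one.

The nonzero eigenvalues of $BB^\top$ are the *strengths* of the factors. Pervasive factors have strength of order $p$. A ball with $\delta\asymp T$ thus contains crises in which a factor of bounded strength becomes pervasive.

**Remark 1.** The worst-case mean is $\mu_f^\top B^\top w-\sqrt\delta\|B^\top w\|$. Once $\sqrt\delta>\|\mu_f\|$, it is largest at $B^\top w=0$. The return constraint of WYSZ then also favours neutrality, and we do not impose it separately.

### 2.2 Hedging by Spectral Filters

Let $S$ be the sample covariance, with $n=T-1$ degrees of freedom. Suppose there is one factor, of strength $\theta$. Since $\mathrm E(S-I)=BB^\top$, the vector $v-\theta^{-1}(S-I)v$ has expected exposure zero, however small $\theta$ is. The following construction extends this observation.

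Put
$$J(\zeta)=1+c+\zeta+c/\zeta,\qquad x_\pm=(1\pm\sqrt c)^2 .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Let $R>\sqrt c$, and let $q_0$ be analytic in $|\zeta|<R$ and real on the real axis. We call
$$q(\zeta)=\chi\Big(\frac{|\zeta|-\sqrt c}{R-\sqrt c}\Big)q_0(\zeta),$$
extended by zero, the *profile* obtained by cutting off $q_0$ at $R$. Its *filter* is
$$f_q(x)=\frac{(c+\zeta)q(\zeta)-(c+\zeta')q(\zeta')}{\zeta-\zeta'},\qquad x\ge0,\tag{2.2}$$
where $\zeta$ and $\zeta'=c/\zeta$ are the roots of $J(\zeta)=x$. For monomials, (2.2) gives the orthogonal polynomials of the Marchenko–Pastur law (see Feldheim and Sodin, 2010).

We prove below that $f_q(S)v$ has almost the same exposure as the infeasible vector $q(BB^\top)v$. A hedge therefore needs $q(0)=1$ and $q$ small at every strength. Its variance is governed by the size of $q$ on the circle $|\zeta|=\sqrt c$.

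Given an estimator $\widehat\Sigma_e$, write $\widehat f=f(\widehat\Sigma_e^{-1}S)\widehat\Sigma_e^{-1}$. In the original units the portfolio is
$$w[q]=\widehat f_q\mathbf 1_p\big/\big(\mathbf 1_p^\top\widehat f_q\mathbf 1_p\big).$$
In the units of (2.1), the same formula holds with $v$ in place of $\mathbf 1_p$. Profiles and filters are always computed with $p/n$ in place of $c$.

## 3 Hedge Construction

### 3.1 Choice of $q$ with Few Factors

Let $\theta_1,\dots,\theta_k$ be the distinct bounded strengths, and let $\theta_0=0$. Let $v_j$ be the projection of $v$ on the $\theta_j$-eigenspace of $BB^\top$, with weight $\nu_j=\|v_j\|^2$. Consider
$$\mathrm{diag}\{J(\theta_1),\dots,J(\theta_k)\}+hh^\top,\qquad h_j^2=\frac{c\,\nu_j(1+\theta_j)}{\nu_0\,\theta_j}.\tag{3.1}$$
We have $J(\theta)\ge x_+$, with equality only at $\theta=\sqrt c$. When the weights are positive, all eigenvalues of (3.1) therefore exceed $x_+$. Write them as $J(\xi_1),\dots,J(\xi_k)$ with $\xi_j>\sqrt c$, and define
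$$q_0^*(\zeta)=\prod_{j=1}^k\frac{1-\zeta/\theta_j}{1-\zeta/\xi_j},\qquad \Pi=\frac1{\nu_0}\prod_{j=1}^k\frac{\xi_j}{\theta_j}.\tag{3.2}$$
The profile $q^*$ is $q_0^*$ cut off at $\min_j\xi_j$.

### 3.2 Choice of $q$ with Many Factors

With many factors we make $q$ small on a whole interval. For $0<s<1$ and $D\ge1$, put $\gamma(s)=\frac4\pi\arctan\sqrt s$ and
$$\Psi_{s,D}(\zeta)=\frac{\cosh\big(\frac2\pi\log D\cdot\arctan\sqrt{(s-\zeta)/(1-s\zeta)}\big)}{\cosh\big(\frac2\pi\log D\cdot\arctan\sqrt s\big)}.$$
The numerator is even in the square root, so it is analytic in the unit disk. On that disk $|\mathrm{Re}\arctan|<\pi/4$, and for $\zeta\in[s,1)$ the arctangent is purely imaginary. Hence
$$\Psi_{s,D}(0)=1,\qquad \sup_{|\zeta|<1}|\Psi_{s,D}|\le2D^{(1-\gamma(s))/2},\qquad \sup_{[s,1)}|\Psi_{s,D}|\le2D^{-\gamma(s)/2}.\tag{3.3}$$
The number $\gamma(s)$ is the classical Beurling–Nevanlinna harmonic measure of the circle in the slit disk.

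Suppose all strengths are at least $a<\sqrt c$, and take $D=\min(\delta,T/K)$. The *universal hedge* $\widehat w^{\,u}$ is $w[q]$ for $\Psi_{a/R,D}(\zeta/R)$ cut off at $R$. It estimates no strengths and no loadings.

### 3.3 Implementation

The profile $q^*$ has unknown parameters, which we estimate by moments. Below, $\bar\theta$ is an upper bound for the bounded strengths and $\epsilon_T$ is the rate in Assumption 1.

**Algorithm 1.**

1. Choose $R$ so large that the cutoff equals one on $[0,\bar\theta]$. Let $q_\ell$ be $\zeta^\ell$ cut off at $R$, and compute $\widehat m_\ell=\mathbf 1_p^\top\widehat f_{q_\ell}\mathbf 1_p/\mathbf 1_p^\top\widehat\Sigma_e^{-1}\mathbf 1_p$.
2. Let $\widehat k$ be the smallest $j\le T$ with $\det(\widehat m_{i+i'})_{i,i'=0}^{j+1}\le\sqrt{\epsilon_T}$.
3. By Prony's method, find the measure with $\widehat k+1$ atoms and moments $\widehat m_0,\dots,\widehat m_{2\widehat k+1}$. Move its smallest atom to zero. The atoms and masses are $\widehat\theta_j$ and $\widehat\nu_j$.
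4. Form $q^*$ from these estimates and return $\widehat w=w[q^*]$.

If a step is undefined, return equal weights. The algorithm does not use $\delta$.

## 4 Theoretical Guarantee of the Portfolios

### 4.1 Basic Assumptions

**Assumption 1.** The vectors $F_t$ and $e_t$ are Gaussian and mutually independent, with $\mathrm Ee_t=0$. Further, $p/T\to c\in(0,\infty)$ and $1\le K=o(T)$. The estimator $\widehat\Sigma_e$ satisfies
$$\|\Sigma_e^{-1/2}\widehat\Sigma_e\Sigma_e^{-1/2}-I\|=O_p(\epsilon_T),\qquad \sqrt{K/T}\le\epsilon_T\to0,$$
uniformly over the loadings considered.

**Assumption 2.** $K$ is fixed. Each strength either tends to infinity or equals one of $k\ge1$ fixed distinct values $\theta_1,\dots,\theta_k\in(0,\bar\theta]$. For $j=0,\dots,k$, the weight $\|v_j\|^2$ has a positive limit, again denoted $\nu_j$.

Some information on $\Sigma_e$ is necessary, since otherwise a weak factor cannot be separated from idiosyncratic risk. We take $\widehat\Sigma_e$ as given, and it may be computed from the same data. If $\Sigma_e$ is known, then $\epsilon_T=\sqrt{K/T}$. For fixed $K$, an estimator with the usual thresholding rate $\sqrt{\log p/T}$ (Fan, Liao and Mincheva, 2013) costs only a logarithm.

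In all lower bounds, $\mu_f=0$ and $\Sigma_e$ are known to the rule. We call the loadings *randomly oriented* if $B=UB_0$, where $U$ is uniform on the orthogonal matrices fixing $v$. The rule may know $B_0$, and so all strengths and weights. A lower bound under random orientation implies the same bound along some deterministic sequence of loadings.

### 4.2 Asymptotic Optimality

**Theorem 1 (Price of neutrality).** *Suppose Assumptions 1 and 2 hold, and let $\Pi$ be given by (3.2).*

*(a) The portfolio of Algorithm 1 satisfies $\|\widehat w\|^2\overset p\to\Pi$ and $\|B^\top\widehat w\|=O_p(\epsilon_T)$.*

*(b) Let $\delta\to\infty$ and let the loadings be randomly oriented. For every rule $w$ and every $\eta>0$, $\mathbb P\{\mathcal V_\delta(w)\le\Pi-\eta\}\to0$.*

*(c) There is $c_1>0$ with the following property. For every rule $w$, some sequence of loadings with the same $\theta_j$ and $\nu_j$ has $\mathbb P\{\|B^\top w\|\ge c_1T^{-1/2}\}\ge1/3$ for all large $T$.*

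With $\Sigma_e$ known, the optimal worst-case variance thus tends to $\Pi$ whenever $1\ll\delta\ll T$. It can be kept bounded if and only if $\delta=O(T)$.

An investor who knew $B$ would pay $1/\nu_0$ for neutrality. Weyl's inequality applied to (3.1) gives
$$\nu_0\Pi\ge\prod_{j=1}^k\max(1,c/\theta_j^2),$$
with equality in the limit $\nu_1,\dots,\nu_k\to0$. Each distinct strength below $\sqrt c$ therefore multiplies the price by at least $c/\theta_j^2$. For example, $c=1$, $\theta_1=0.8$ and $\nu_0=\nu_1=1/2$ give $\Pi\approx10.13$, against $2$ with known loadings.

The next result shows that a hedging filter must take negative values.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the loadings are randomly oriented. Let $w=Av$ be a rule with $\|w\|=O_p(1)$, where $A$ is computed from $S$, is positive semidefinite and commutes with $S$. Then $\|B^\top w\|\ge c_2$ with high probability, for a constant $c_2>0$. Consequently $\mathcal V_\delta(w)\ge c_2^2\delta$.*

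This covers the minimizer of (2.1) with principal-component loadings in place of $B$, which is the minimum variance form of the WYSZ proposal with $\Sigma_e$ known. It also covers ridge, nonlinear shrinkage and zero variance portfolios. At $\delta\asymp T$, Algorithm 1 improves on all of them by a factor of order $T$.

For many factors, let $\mathcal B(K,a)$ be the class of loadings of rank at most $K$, with all strengths at least $a$ and with $\|v_0\|^2\ge1/2$. No upper bound is placed on the strengths.

**Theorem 2 (Minimax exponent).** *Suppose Assumption 1 holds with $\epsilon_T=\sqrt{K/T}$ and $K/\log T\to\infty$. Let $0<a<\sqrt c$ and $\delta\to\infty$, and put*
$$D=\min(\delta,T/K),\qquad\gamma=\frac4\pi\arctan\sqrt{a/\sqrt c}.$$
*Fix $\eta>0$.*

*(a) If $R$ is close enough to $\sqrt c$, then $\ \sup_{B\in\mathcal B(K,a)}\mathbb P_B\{\mathcal V_\delta(\widehat w^{\,u})>\delta D^{-\gamma+\eta}\}\to0$.*

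*(b) For every rule $w$, $\ \sup_{B\in\mathcal B(K,a)}\mathbb P_B\{\mathcal V_\delta(w)\ge\delta D^{-\gamma-\eta}\}\to1$.*

*In the same sense, the minimax value of $\|B^\top w\|^2$ is $(K/T)^{\gamma+o(1)}$.*

For instance, if the weakest factor has one third of the threshold strength, then $\gamma=2/3$. The best guarantee then grows like $\delta^{1/3}$ up to $\delta=T/K$, and linearly afterwards.

## 5 Conclusion

Factors that principal components cannot recover can still be hedged. For finitely many factors, the threshold $\sqrt c$ affects the price of the hedge but not its rate. For many factors, it determines the rate through $\gamma$.

Three questions remain. One is the transition between the two theorems at $K\asymp\log T$. Another is the exact constant at $\delta\asymp T$. The third is whether nonzero factor premia, which make the sample mean informative about $B$, lower the price in Theorem 1. The results here are asymptotic and Gaussian, and we report no simulations or empirical tests.

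## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Blanchet, J., Chen, L. and Zhou, X. Y. (2022). Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Sci.* 68.

Chang, J., Ding, Y., Shi, Z. and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75.

Feldheim, O. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20.

Goldberg, L., Papanicolaou, A. and Shkolnik, A. (2022). The dispersion bias. *SIAM J. Financial Math.* 13.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.

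Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Kelly, B., Malamud, S., Pourmohammadi, M. and Trojani, F. (2023). Universal portfolio shrinkage. NBER Working Paper 32004.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Rev. Financ. Stud.* 30.

Lettau, M. and Pelger, M. (2020). Estimating latent asset-pricing factors. *J. Econometrics* 218.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Lu, T., Goodhill, G. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

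Markowitz, H. (1952). Portfolio selection. *J. Finance* 7.

Noiry, N. (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.

Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices.* AMS.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Wu, R., Yang, Y., Shang, H. L. and Zhu, H. (2024). Uncertainty learning for high-dimensional mean-variance portfolio. arXiv:2405.16989.

# Supplementary Material

## A Proofs of the Main Results

We work in the units of (2.1). Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $W=Z^\top Z/n$ and $Z$ is an $n\times p$ standard Gaussian matrix. For lower bounds against arbitrary rules, $S$ is the sufficient statistic $T^{-1}\sum_tr_tr_t^\top$ and $n=T$. In finite-sample formulas $c$ stands for $p/n$. All constants are uniform for ratios near the limit.

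### A.1 Basic Lemmas

For $z\notin[x_-,x_+]$, let $\zeta$ be the root of $J(\zeta)=z$ with $|\zeta|>\sqrt c$. The Marchenko–Pastur law of $ZZ^\top/n$ has Stieltjes transform $m(z)=-1/(1+\zeta)$. For $\theta\ge0$, let $H_\theta$ be the probability measure with
$$\int\frac{dH_\theta(x)}{x-z}=\frac{-1}{z\{1+(1+\theta)m(z)\}}=\frac{\zeta}{(c+\zeta)(\theta-\zeta)}.\tag{A.1}$$
These are the known spectral measures of the spiked model (Noiry, 2021).

The measure $H_0$ is the Marchenko–Pastur law of $W$. It has a continuous positive density on $(x_-,x_+)$, and an atom at zero if $c>1$. By Stieltjes inversion, for $\theta>0$,
$$dH_\theta(x)=\frac{c(1+\theta)}{\theta\{J(\theta)-x\}}\,dH_0(x)\ +\ \text{an atom of mass }\frac{(\theta^2-c)_+}{\theta(c+\theta)}\text{ at }J(\theta).\tag{A.2}$$

Let $\langle\cdot\rangle$ denote the average over $|\zeta|=\sqrt c$. Let $\|f\|_*$ be the $C^d[0,1]$ norm of $u\mapsto u^{-1}f(u^{-1}-1)$, where $d$ is a sufficiently large fixed integer.

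**Lemma 1.** *If $q$ is $q_0$ cut off at $R$, then $\|f_q\|_*\le C_R\sup|q_0|$, the supremum being over the support of the cutoff. If $q$ is a profile or a real polynomial, then for all $\theta\ge0$,*
$$\int f_q\,dH_\theta=q(\theta),\qquad\int f_q^2\,dH_\theta=(1+\theta)\Big\langle\Big|\frac{\zeta q(\zeta)-\theta q(\theta)}{\zeta-\theta}\Big|^2\Big\rangle-\theta q(\theta)^2.\tag{A.3}$$

*Proof.* Near $[x_-,x_+]$ both roots lie where $q$ is analytic, so the symmetric divided difference (2.2) is analytic in $x$. Elsewhere the roots are real, distinct and smooth in $x$. For large $x$ only the small root contributes, so $f_q$ is analytic in $1/x$ and vanishes at infinity. Cauchy's estimates now give the norm bound.

For (A.3), first take $q_i(\zeta)=1/(\zeta-\zeta_i)$ with $\zeta_1\ne\zeta_2$ large and real. Then
$$f_{q_i}(x)=\frac{1+c/\zeta_i}{x-J(\zeta_i)},$$
so the first identity is (A.1). Put $y=c/(\zeta_1\zeta_2)$. Partial fractions and (A.1) give
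$$\int f_{q_1}f_{q_2}\,dH_\theta=q_1(\theta)q_2(\theta)\frac{1+\theta y}{1-y}=q_1(\theta)q_2(\theta)\Big(\frac{1+\theta}{1-y}-\theta\Big).$$
The divided difference in (A.3) equals $q_i(\theta)/(1-\zeta/\zeta_i)$, so this is the polarized second identity. Expanding in powers of $1/\zeta_i$ proves (A.3) for polynomials.

By (A.2), both sides of each identity depend only on $q$ near the closed disk $|\zeta|\le\sqrt c$ and on $q(\theta)$, and they do so continuously. For the atom at zero, note that $f_q(0)=q(-1)$ when $c>1$. Runge's theorem extends the identities to profiles. $\square$

**Lemma 2.** *Let $P$ project on the span of $v$ and the columns of $B$. Under Assumption 1, the following hold uniformly in $B$.*

*(a) With high probability, for all $f$, the matrices $\Sigma^{1/2}f(S)\Sigma^{1/2}$ and $\Sigma^{1/2}\widehat f\,\Sigma^{1/2}$ have norm at most $C\sup_{x\ge0}(1+x)|f(x)|$.*

*(b) For deterministic $f$, put $\bar f(\theta)=\int f\,dH_\theta$. Then*
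$$\|P\Sigma^{1/2}\{f(S)-\bar f(BB^\top)\}\Sigma^{1/2}P\|=O_p\big(\|f\|_*\sqrt{K/T}\big),$$
$$\|\Sigma^{1/2}\{\widehat f-f(S)\}\Sigma^{1/2}\|=O_p(\|f\|_*\epsilon_T).$$

*(c) The eigenvalue distribution of $S$ converges to $H_0$ in probability, and its nonzero eigenvalues are at least $x_--o_p(1)$. If all strengths are at most $\sqrt c$, then $\|S\|\le x_++o_p(1)$.*

*Proof.* Use the index 1 for the range of $P$ and the index 2 for its complement. Then $\Sigma=\Sigma_1\oplus I$ and $Z=[Z_1,Z_2]$, where $Z_1$ has at most $K+1$ columns.

(a) With high probability, $\|W\|\le C$ and $Z_1^\top Z_1/n\succeq I/4$. For $y=(y_1,y_2)$ we then have
$$\|W^{1/2}y\|\ge\|y_1\|/2-C\|y_2\|,\qquad\|\Sigma^{-1/2}y\|\ge\|y_2\|.$$
Thus $W+\Sigma^{-1}\succeq I/C$, which says $\Sigma\preceq C(I+S)$. Since $\|\widehat\Sigma_e-I\|\overset p\to0$, also $\Sigma\preceq C(\widehat\Sigma_e+S)$. These two inequalities give (a).

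(b) For nonreal $z$, put $\tau=2+|z|+1/|\mathrm{Im}\,z|$ and
$$Q=\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}=(W-z\Sigma^{-1})^{-1}.$$
On the event in (a), $\|Q\|\le\tau^C$. The Schur complement formula gives
$$Q_{11}^{-1}=-z(\Sigma_1^{-1}+M),\qquad M=n^{-1}Z_1^\top(Z_2Z_2^\top/n-z)^{-1}Z_1.\tag{A.4}$$
We claim that
$$\mathrm E\|M-m(z)I\|\le\tau^C\sqrt{K/T}.\tag{A.5}$$

Conditionally on $Z_2$, the Hanson–Wright inequality and a net give this bound with $m(z)$ replaced by $n^{-1}\mathrm{tr}(Z_2Z_2^\top/n-z)^{-1}$. Replacing $Z_2$ by $Z$ changes this normalized trace by at most $C\tau K/n$. The resulting trace has standard deviation at most $\tau^C/n$, and its mean $\bar m$ satisfies
$$|z\bar m^2+(z+1-c)\bar m+1|\le\tau^C/n.$$
These are the standard consequences of the Poincaré inequality and Gaussian integration by parts (Pastur and Shcherbina, 2011, Chapter 7). The quadratic equals $(\bar m-m)(z\bar m-1/m)$, and the second factor has modulus at least $|\mathrm{Im}\,z|$. This proves (A.5).

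Let $\bar Q=-z^{-1}(\Sigma_1^{-1}+m)^{-1}$. Its norm is at most $1/|z\,\mathrm{Im}\,m|\le\tau^C$. Let $\widehat Q=\Sigma^{1/2}(S-z\widehat\Sigma_e)^{-1}\Sigma^{1/2}$, whose norm is at most $\tau^C$ by (a). Then
$$Q_{11}-\bar Q=zQ_{11}(M-m)\bar Q,\qquad\widehat Q-Q=z\widehat Q\,\Sigma^{-1/2}(\widehat\Sigma_e-I)\Sigma^{-1/2}Q.\tag{A.6}$$

Let $\phi$ be a compactly supported almost analytic extension of $u^{-1}f(u^{-1}-1)$, with $|\bar\partial\phi(u)|\le C\|f\|_*|\mathrm{Im}\,u|^{d-1}$. The Helffer–Sjöstrand formula gives
$$f(x)=-\frac1\pi\int\frac{\bar\partial\phi(u)}{u\,(x-z)}\,d^2u,\qquad z=u^{-1}-1.$$
On the support of $\phi$, both $\tau$ and $1/|u|$ are at most $C/|\mathrm{Im}\,u|$. Integrate (A.6) against this kernel on the event in (a). By (A.1), $\bar Q$ yields the block of $\Sigma^{1/2}\bar f(BB^\top)\Sigma^{1/2}$. For large $d$ the error integrals converge, and Markov's inequality proves (b).

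(c) The first claim follows by interlacing with $W_{22}$. Since $\Sigma\succeq I$, the smallest nonzero eigenvalue of $S$ is at least that of $W$, which gives the second.

For the third, fix a real $z>x_+$. With high probability $W_{22}\prec zI$, and the same concentration argument gives $M=m(z)I+o_p(1)$. Here $m(z)>-1/(1+\sqrt c)$, while $\Sigma_1^{-1}\succeq I/(1+\sqrt c)$. So the Schur complement in (A.4) is negative definite. Hence $W\prec z\Sigma^{-1}$, that is, $S\prec zI$. $\square$

Under Assumption 2, define
$$H=\sum_{j=0}^k\nu_jH_{\theta_j},\qquad\varphi_j=\nu_j\,\frac{dH_{\theta_j}}{dH}.$$
By (A.2), $\varphi_j$ is continuous on the support of $H$. Extend it to a continuous compactly supported function. The next lemma says that no rule can distinguish the latent vector $v_j$ from $\varphi_j(S)v$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold and the loadings are randomly oriented. Let $w$ be a possibly randomized function of $S$ with $\|w\|\le1$. Then $w^\top\{v_j-\varphi_j(S)v\}\overset p\to0$ for $j=0,\dots,k$.*

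*Proof.* For continuous compactly supported $f$, Lemma 2(b) and approximation give
$$v_i^\top f(S)v_j\overset p\to1\{i=j\}\,\nu_j\int f\,dH_{\theta_j}.\tag{A.7}$$
Diverging strengths contribute nothing to $f(S)v$ in the limit, because $H_\theta$ escapes to infinity with $\theta$.

It follows that the spectral measure of $S$ at $b=v_j-\varphi_j(S)v$ converges weakly to $\varphi_j(1-\varphi_j)\,dH$. This limit has no mass above $x_+$, because $J$ is injective on $(\sqrt c,\infty)$ and so $\varphi_j\in\{0,1\}$ at each atom there. Write $P_I$ for the spectral projection of $S$ on a set $I$. It suffices to show that $w^\top P_\Delta b\overset p\to0$ when $\Delta$ is a compact interval in $(x_-,x_+)$, and when $\Delta=\{0\}$ with $c>1$.

Split such an interval into intervals $I$ of equal length $\kappa$. If $\Delta=\{0\}$, use the single set $I=\{0\}$, which is isolated in the spectrum by Lemma 2(c). Let $E_I$ be the orthogonal complement of $P_Iv$ in the range of $P_I$. The projection of $v_j$ on $E_I$ is
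$$y_I=P_Iv_j-\frac{v^\top P_Iv_j}{v^\top P_Iv}\,P_Iv.$$
By (A.7), the ratio converges to the $H$-average of $\varphi_j$ on $I$. Therefore $\|P_\Delta b-\sum_Iy_I\|$ is at most the modulus of continuity of $\varphi_j$ at $\kappa$, plus $o_p(1)$. By (A.2), (A.7) and Lemma 2(c), with high probability
$$\max_I\ \|y_I\|^2/\dim E_I\le C_\Delta/n,\tag{A.8}$$
where $C_\Delta$ does not depend on $\kappa$.

Condition on $S$ and $w$. The posterior density of $U$ with respect to Haar measure is proportional to $\exp\{\frac n2\mathrm{tr}((I-\Sigma^{-1})S)\}$. Let $G$ be the product of the orthogonal groups of the spaces $E_I$. Each $g\in G$ fixes $v$ and satisfies $\|g^\top Sg-S\|\le\kappa$. Since $I-\Sigma^{-1}$ has trace norm at most $K$, the map $U\mapsto gU$ changes the posterior density by a factor of at most $e^{nK\kappa/2}$.

This map sends $y_I$ to $gy_I$ and preserves (A.8). For uniform $g\in G$, the sum $\sum_Iw^\top gy_I$ is centred and sub-Gaussian. On the event (A.8), its variance proxy is
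$$\sum_I\|P_Iw\|^2\|y_I\|^2/\dim E_I\le C_\Delta/n.$$
Averaging the posterior over $G$ gives
$$\mathbb P\Big\{\Big|\sum_Iw^\top y_I\Big|>\eta\Big\}\le2\exp\Big(\frac{nK\kappa}2-\frac{n\eta^2}{2C_\Delta}\Big)+o(1).$$
For each $\eta>0$ this tends to zero once $\kappa$ is small enough. $\square$

### A.2 Proof of Theorem 1

**The extremal problem.** The argument is a spectral factorization, as in Szegő's classical minimum problem. Suppose $q$ vanishes at $\theta_1,\dots,\theta_k$. Then (A.3) gives
$$\int f_q^2\,dH=\langle|q|^2\mathcal W\rangle,\qquad\mathcal W(\zeta)=\nu_0+\sum_{j=1}^k\frac{c\,\nu_j(1+\theta_j)}{|\zeta-\theta_j|^2}.$$
On the circle, with $x=J(\zeta)$, we have $|\zeta-\theta|^2=\theta\{J(\theta)-x\}$ for all $\theta>0$. The determinant formula for the rank-one update (3.1) therefore yields
$$\mathcal W=\nu_0\prod_{j=1}^k\frac{J(\xi_j)-x}{J(\theta_j)-x}=\frac{\nu_0^2\,\Pi}{|q_0^*|^2}.$$
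In particular, $\int f_{q^*}^2\,dH=\nu_0^2\Pi$.

If $q$ is a polynomial vanishing at $\theta_1,\dots,\theta_k$, then $q/q_0^*$ is a polynomial. Hence $\int f_q^2\,dH\ge\nu_0^2\Pi\,q(0)^2$. The map $q\mapsto f_q$ is a bijection of the polynomials, and $\int f_q\varphi_j\,dH=\nu_jq(\theta_j)$. These $k+1$ integrals can thus be prescribed freely by polynomials, which are dense in $L^2(H)$. We conclude that
$$\Pi=\min\Big\{\int f^2dH:\ \int f\varphi_j\,dH=1\{j=0\},\ \ j=0,\dots,k\Big\}.\tag{A.9}$$

**Part (a).** By Lemmas 1 and 2(b),
$$\widehat m_\ell=\sum_{j=0}^k\|v_j\|^2\theta_j^\ell+O_p(\epsilon_T)$$
for each fixed $\ell$. The population Hankel determinants of size at most $k+1$ have positive limits, and the one of size $k+2$ is zero. So $\widehat k=k$ with high probability. The map from $k+1$ distinct atoms with positive masses to their first $2k+2$ moments has a nonsingular confluent Vandermonde Jacobian. All atoms and masses are therefore estimated with error $O_p(\epsilon_T)$.

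The ordered $\xi_j$ are locally Lipschitz in these parameters. Hence so is $f_{q^*}$, in the norm $\sup_x(1+x)|f(x)|$. Let $f$ be the filter at the true parameters. By Lemma 2(a,b), the unnormalized portfolio differs from $f(S)v$ by a vector $e$ with $\|\Sigma^{1/2}e\|=O_p(\epsilon_T)$.

For large $T$, $q^*$ vanishes at every strength, so $q^*(BB^\top)v=v_0$. Lemma 2(b), applied to $f$ and to $f^2$, gives
$$\|B^\top f(S)v\|=O_p(T^{-1/2}),\qquad v^\top f(S)v\overset p\to\nu_0,\qquad\|f(S)v\|^2\overset p\to\nu_0^2\Pi.$$
Normalizing proves (a).

**Part (b).** The minimizer in (A.9) has the form $f^*=\sum_j\lambda_j\varphi_j$. The constraints give $\lambda_0=\int f^{*2}dH=\Pi$.

On the event $\mathcal V_\delta(w)\le\Pi-\eta$, we have $\|w\|^2\le\Pi-\eta$ and $\|B^\top w\|^2\le\Pi/\delta\to0$. Together with $w^\top v=1$, this gives $w^\top v_j=1\{j=0\}+o(1)$. Apply Lemma 3 to $w/\|w\|$. On the same event,
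$$\Pi+o_p(1)=w^\top f^*(S)v\le\sqrt{\Pi-\eta}\,\{\sqrt\Pi+o_p(1)\}.$$
The event must therefore have probability tending to zero.

**Part (c).** Let $u_j=v_j/\|v_j\|$. Obtain $B'$ from $B$ by a rotation through the angle $\alpha=\alpha_0/\sqrt T$ in the plane of $u_0$ and $u_1$. The strengths and limiting weights do not change. The Kullback–Leibler divergence between the two samples is
$$\frac T2\,\frac{\theta_1^2}{1+\theta_1}\sin^2\alpha.$$
For small $\alpha_0$, their total variation distance is thus at most $1/3$.

The vectors $u_1$ and $v-v_0$ lie in the range of $B$, and $u_1\cos\alpha+u_0\sin\alpha$ lies in the range of $B'$. Every portfolio therefore satisfies
$$1=w^\top v\le C\sqrt T\,(\|B^\top w\|+\|B'^\top w\|).$$
One of the two exposures is always at least $1/(2C\sqrt T)$. Le Cam's two-point argument gives (c). $\square$

### A.3 Proof of Proposition 1

By (A.2), $\varphi_1\ge c'\varphi_0$ on the support of $H$, where $c'=c\nu_1/\{\nu_0(c+\theta_1)\}$. Choose the extensions so that this holds everywhere. Since $A\succeq0$ commutes with $S$, we have $w^\top(\varphi_1-c'\varphi_0)(S)v\ge0$. Lemma 3 then gives
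$$w^\top v_1\ge c'\,w^\top v_0-o_p(1)=c'-c'\,w^\top(v-v_0)-o_p(1).$$
Both $|w^\top v_1|$ and $|w^\top(v-v_0)|$ are at most $C\|B^\top w\|$, and the claim follows. $\square$

### A.4 Proof of Theorem 2

**Part (a).** Put $\gamma_R=\gamma(a/R)$, and let $q$ be the profile of the universal hedge. By (3.3) and Lemma 1, $\|f_q\|_*\le CD^{(1-\gamma_R)/2}$. Also $|q|\le2D^{-\gamma_R/2}$ on $[a,R]$, and $q=0$ beyond $R$.

Since $\epsilon_T\le D^{-1/2}$, the errors in Lemma 2(b) are $O_p(D^{-\gamma_R/2})$. Uniformly over $\mathcal B(K,a)$,
$$v^\top\widehat f_qv=\|v_0\|^2+o_p(1),\qquad\|B^\top\widehat f_qv\|^2=O_p(D^{-\gamma_R}),\qquad\|\widehat f_qv\|^2=O_p(D^{1-\gamma_R}).$$
As $D\le\delta$, this gives $\mathcal V_\delta(\widehat w^{\,u})=O_p(\delta D^{-\gamma_R})$. Finally, $\gamma_R\to\gamma$ as $R\downarrow\sqrt c$. The choice $\delta=T/K$ gives the upper bound on the exposure.

**Part (b).** We construct a prior under which the budget vector is the sum of two terms. One is a combination of loadings, and the other is a vector with which no rule can correlate.

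*Step 1: a rational function that is small on the spectrum.* Fix a small $\eta_0>0$, and set
$$\Gamma=[t_-,t_+]=[x_++2\eta_0,\ J(a)-\eta_0],\qquad\Lambda=\{0\}\cup[x_--\eta_0,\ x_++\eta_0].$$
The map $x=t_+-(t_+-t_-)(1+\zeta)^2/(4\zeta)$ takes the unit disk conformally onto the complement of $\Gamma$ in the Riemann sphere, and takes $0$ to $\infty$. Let $s',\zeta_0\in(0,1)$ be the preimages of $x_--\eta_0$ and $0$. Put $\gamma'=\gamma(s')$. As $\eta_0\to0$,
$$\sin^2\frac{\pi\gamma'}2=\frac{4s'}{(1+s')^2}=\frac{t_+-t_-}{t_+-x_-+\eta_0}\longrightarrow\Big(\frac{\sqrt c-a}{\sqrt c+a}\Big)^2=\cos^2\frac{\pi\gamma}2.$$
We may therefore fix $\eta_0$ so that $1-\gamma'<\gamma+\eta/2$.

Regard $(1-\zeta/\zeta_0)\Psi_{s',D}(\zeta)$ as a function of $x$. By (3.3), it equals $1$ at infinity, is $O(D^{(1-\gamma')/2})$ off $\Gamma$, and is $O(D^{-\gamma'/2})$ on $\Lambda$. Cauchy's formula writes it as $1+\int_\Gamma(t-x)^{-1}d\sigma(t)$, where $\sigma$ is a real signed measure of total variation $O(D^{(1-\gamma')/2})$.

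By Carathéodory's theorem, there is a signed measure with $N$ atoms in $\Gamma$ that has the same moments up to order $N-2$ and no larger total variation. For $x\in\Lambda$, the Taylor series of $t\mapsto(t-x)^{-1}$ at the midpoint of $\Gamma$ converges geometrically on $\Gamma$, uniformly in $x$. Taking $N\asymp\log D$ with a large enough constant, we obtain
$$\psi(x)=1+\sum_{j=1}^N\frac{d_j}{t_j-x},\qquad\sup_\Lambda|\psi|\le CD^{-\gamma'/2},\qquad\sum_j|d_j|\le CD^{(1-\gamma')/2},\tag{A.10}$$
with all $t_j\in\Gamma$. For large $T$ we have $N\le K/2$. Set $t_j=t_+$ for $N<j\le K$.

*Step 2: a prior with a Gaussian posterior.* This device is related to the Gaussian representation of spherical integrals in Guionnet and Maïda (2005). Write $\Sigma^{-1}=I-LL^\top$, where $L$ has columns $\ell_1,\dots,\ell_K$. Let $\mathcal E$ be the compact set on which all eigenvalues of $L^\top L$ lie in $[a/(1+a),\sqrt c/(1+\sqrt c)]$. On $\mathcal E$ the strengths lie in $[a,\sqrt c]$, and $BB^\top=\Sigma-I\succeq LL^\top$.

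Give $L$ the prior density proportional to
$$1_{\mathcal E}(L)\,\det(I-L^\top L)^{-T/2}\exp\Big(-\frac T2\sum_jt_j\|\ell_j\|^2\Big).$$
The determinant cancels against the likelihood. The posterior is proportional to
$$1_{\mathcal E}(L)\exp\Big(-\frac T2\sum_j\ell_j^\top(t_j-S)\ell_j\Big).$$

By Lemma 2(c), the spectrum of $S$ lies in $\Lambda$ with high probability. The posterior is then the law of independent vectors
$$\ell_j\sim\mathcal N\big(0,\ T^{-1}(t_j-S)^{-1}\big),\tag{A.11}$$
conditioned on $\mathcal E$.

Let $\vartheta_j<\sqrt c$ solve $J(\vartheta_j)=t_j$. These numbers lie in a fixed compact subset of $(a,\sqrt c)$. By Lemma 2(c) and (A.1), uniformly in $j$,
$$T^{-1}\mathrm{tr}(t_j-S)^{-1}=\frac{\vartheta_j}{1+\vartheta_j}+o_p(1).$$
Under (A.11), for each unit $u\in\mathbb R^K$, $\|Lu\|^2$ deviates from its mean by a fixed amount with probability at most $2e^{-T/C}$. Since $K=o(T)$, a net of size $9^K$ gives
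$$\|L^\top L-\mathrm{diag}\{\vartheta_j/(1+\vartheta_j)\}\|\overset p\to0.$$
So (A.11) gives $\mathcal E$ probability tending to one. At a cost of $o(1)$ in total variation, we may treat (A.11) as the law of $L$ given the data.

*Step 3: the budget vector.* Let $g\sim\mathcal N(0,I/p)$ be independent of everything else. Put
$$\alpha=\frac1{4\sqrt N},\qquad y=g+\alpha\sum_{j\le N}\ell_j.$$
The component of $y$ orthogonal to the columns of $L$ has norm $1+o_p(1)$, and $\|y\|\le5/4+o_p(1)$.

Let $O$ be a reflection taking $y/\|y\|$ to $v$. Given $(L,y)$, the vectors $Or_t$ are a sample from the model with loadings $OB$. These loadings belong to $\mathcal B(K,a)$ with high probability. Apply the given rule to this sample and multiply the result by $O^\top$. This gives a vector $w$ that depends only on the data, $y$ and the rule's randomization, and that satisfies $w^\top y=\|y\|$. It suffices to bound $\|w\|^2+\delta\|L^\top w\|^2$ from below with high probability.

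*Step 4: the bound.* Put
$$\beta_j=\frac{Td_j}{p\alpha},\qquad b=g+\sum_{j\le N}\beta_j\ell_j.$$
By (A.10), $1+\|\beta\|\le C\sqrt N\,D^{(1-\gamma')/2}$. Given the data, $(b,y)$ is centred Gaussian, with
$$\mathrm{Cov}(b,y)=\psi(S)/p,\qquad\mathrm{Var}(y)\succeq I/p,\qquad\|\mathrm{Var}(b)\|\le C(1+\|\beta\|)^2/T.$$
Conditioning on $y$ as well gives
$$|w^\top b|\le\|w\|\,\|\psi(S)\|\,\|y\|+O_p\big(\|w\|(1+\|\beta\|)/\sqrt T\big).$$
Now $y=b+\sum_{j\le N}(\alpha-\beta_j)\ell_j$ and $D\le T$. Hence
$$1-o_p(1)\le w^\top y\le O_p(\sqrt N)\,D^{(1-\gamma')/2}\big(\|w\|/\sqrt D+\|L^\top w\|\big).$$
Since $N\asymp\log D$ and $D\to\infty$, with high probability
$$\|w\|^2/D+\|L^\top w\|^2\ge D^{-\gamma-3\eta/4}.\tag{A.12}$$
If $D=\delta$, multiplying (A.12) by $\delta$ proves (b).

Suppose instead that $D=T/K$. Given the data and $w$, the variables $\ell_j^\top w$ with $j>N$ are independent centred Gaussians. Each has variance at least $\|w\|^2/(t_+T)$, and there are at least $K/2$ of them. So $\|L^\top w\|^2\ge\|w\|^2/(CD)$ with high probability. Combining this with (A.12) gives
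$$\|B^\top w\|^2\ge\|L^\top w\|^2\ge D^{-\gamma-\eta}$$
with high probability. This proves (b) in the remaining case, and also the lower bound on the exposure. $\square$
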